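\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Sample-Size Threshold for the M-step\\ of the Flexible EM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flexible EM clustering algorithm gives every observation its own scale parameter. Its likelihood is unbounded, so the M-step can at best find a local maximum. We ask how many observations a cluster in dimension $m$ needs for one to exist. We first show that the M-step with $n$ observations is equivalent, by Gale duality, to a problem in dimension $n-m-1$, and that at a local maximum no observation has weight above $(n-m)/2n$ in the center. We then determine the asymptotic probability that a local maximum exists, uniformly over all dimensions $m\ge3$, for every compound-Gaussian law whose inverse scale is integrable. For Gaussian data this probability jumps from zero to one at
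\[
n=m+\sqrt{8\log m}+\log\log m+2-\log2+o(1).
\]
The surplus $n-m$ must be of order $\log m$ for $t$-distributions, and of order $m^{1/\nu}$ for $K$-distributions with shape $\nu>1$; we find the exact constants. Thus, although the updates of the algorithm are distribution-free, the sample size that they require is not.
\end{abstract}

\section{Introduction}

Model-based clustering describes each group of a data set by a center and a scatter matrix, which are usually fitted with the EM algorithm \citep{DLR}. Gaussian components make the fit sensitive to heavy tails, and a common remedy is to use $t$-distributions instead \citep{PM}. The flexible EM algorithm (F-EM) of \citet{RJP} goes further. It attaches an unknown scale to each observation and maximizes the likelihood over these scales, which removes the density generator from both steps. In the resulting M-step, the center and the scatter matrix are computed with weights inversely proportional to the squared Mahalanobis distances. The same estimators are used in discriminant analysis \citep{HPJW}.

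How small may a cluster be for this M-step to make sense? In dimension $m$, the sample covariance matrix is invertible with $m+1$ observations in general position, and the same number suffices for Tyler's estimator with a known center. One might expect the same of F-EM. Three difficulties stand in the way.
\begin{itemize}
\item The likelihood tends to infinity when a center approaches any observation. There is never a global maximum, and the question is whether there is a local one.
\item Solving the fixed-point equations does not answer this question. With $n=m+1$, for example, the sample mean and covariance solve them, but we will see that they are not a local maximum.
\item The weights are singular at the center, so the theory of \citet{Mar} does not apply.
\end{itemize}

Earlier work on existence follows two lines. In the first, the center is known. Tyler's estimator then exists and is unique when no subspace contains too many observations \citep{Tyl,KT88,Pas}. Its behavior in high dimension has been described by \citet{ZCS}, \citet{FM} and, with optimal sample size, \citet{LR}. In the second line, the center is estimated through a $t$ likelihood. \citet{KT91} reduce this problem to a scatter problem in dimension $m+1$ when there is at least one degree of freedom; see also \citet{DSW} and \citet{DPS}. The F-EM equations correspond to zero degrees of freedom, and \citet{RJP} observe that this argument fails for them. In both lines, the sample size needed for existence is the same for all distributions with a density.

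The closest work is that of \citet{C21,C23}, who study the F-EM likelihood for one cluster. They point out its singularities and report that the fixed-point iterations may diverge. They compute estimates by Riemannian optimization, and prove existence after adding a suitable penalty. We know of no earlier result that decides when the unpenalized likelihood has a local maximum.

This paper decides the question asymptotically for compound-Gaussian clusters with an integrable inverse scale. The results are the following.
\begin{enumerate}
\item The M-step has an exact dual form in dimension $n-m-1$. It implies a bound on the weights at every local maximum, for arbitrary data in general position. See Propositions \ref{p.dual} and \ref{p.cap}.
\item The probability that a local maximum exists is governed by the largest of $n$ explicit independent variables. The statement is uniform in the dimension, from $m=3$ to $m=n-3$, and its negative part excludes local maxima anywhere in the parameter space. See Proposition \ref{p.main}.
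\item Gaussian, $t$- and $K$-distributions, all of which appear in the experiments of \citet{RJP}, require surpluses $n-m$ of three different orders. See Propositions \ref{p.gauss} and \ref{p.tk}.
\end{enumerate}
The obstruction turns out to be the most central observation of the cluster, rather than its outliers.

Section 2 introduces the model and states the general results. Section 3 applies them to the three families of distributions, and Section 4 discusses what remains open. All proofs are collected in the Appendix.

\section{Model and Theoretical Results}

Let $x_1,\dots,x_n\in\R^m$ be in general position: $n\ge m+1$, and any $m+1$ of the points are affinely independent. We write
\[
r=n-m,\qquad d=r-1,\qquad D_i(\mu,\Sigma)=(x_i-\mu)^T\Sigma^{-1}(x_i-\mu).
\]
After maximization over the scales, the F-EM log-likelihood is, up to a constant,
\[
L=\sum_{i=1}^n\log\sum_{k=1}^K\pi_k\,|\Sigma_k|^{-1/2}D_i(\mu_k,\Sigma_k)^{-m/2}.
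\]
The E-step takes the membership probability $p_{ik}$ proportional to the $k$th term of the inner sum.

\subsection{The M-step: Stable Solutions}

Fix a cluster $k$ and put $w_i=p_{ik}/\sum_lp_{lk}$. These weights are positive and sum to one. The M-step seeks to minimize
\[
F(\mu,\Sigma)=\log|\Sigma|+m\sum_{i=1}^nw_i\log D_i(\mu,\Sigma),\qquad \mu\notin\{x_1,\dots,x_n\},\quad\Sigma\succ0 .
\]
It does so by iterating the stationarity equations
\begin{equation}\label{e.fp}
\mu=\sum_{i=1}^nc_ix_i\quad\text{with}\quad c_i=\frac{w_i/D_i}{\sum_lw_l/D_l},\qquad
\Sigma=m\sum_{i=1}^n\frac{w_i(x_i-\mu)(x_i-\mu)^T}{D_i}.
\end{equation}
We call a local minimizer of $F$ a \emph{stable solution}. It need not be strict, and indeed $F$ does not change when $\Sigma$ is rescaled. The first proposition explains why these are the relevant solutions of \eqref{e.fp}.

\begin{proposition}\label{p.stable}
\emph{(i)} At a local maximum of $L$ with positive proportions, each $(\mu_k,\Sigma_k)$ is a stable solution for the corresponding weights.

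\emph{(ii)} Suppose that the two updates in \eqref{e.fp} are applied simultaneously or in turn, and that the scale of $\Sigma$ is normalized. Then any fixed point that attracts a neighborhood of itself is a stable solution.
\end{proposition}
\begin{proof}See Appendix \ref{a.stable}.\end{proof}

Part (ii) covers Versions 1 and 2 of the M-step in \citet{RJP}; Version 1 is the one they retain. Their Versions 3 and 4 use a different equation for the center and are not studied here.

\subsection{The Dual Problem}

The affine dependencies of the data form the $d$-dimensional space
\[
\mathcal V=\Big\{\beta\in\R^n:\ \sum_i\beta_i=0,\ \sum_i\beta_ix_i=0\Big\}.
\]
Let $Y$ be an $n\times d$ matrix whose columns are a basis of $\mathcal V$. Its rows $y_1,\dots,y_n\in\R^d$ are the classical Gale transform of the data \citep{Gale,EP}. By general position, any $d$ of them are linearly independent. For $u\in(0,\infty)^n$, define
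\[
\Phi(u)=\log\Big|\sum_{i=1}^n\frac{y_iy_i^T}{u_i}\Big|+\sum_{i=1}^n(1-mw_i)\log u_i-\log\sum_{i=1}^nu_i ,
\]
where the first term is zero if $d=0$. This function is invariant under $u\mapsto\lambda u$.

\begin{proposition}\label{p.dual}
The relation $u_i=mw_i/D_i(\mu,\Sigma)$ is a bijection between the stable solutions and the local minimizers of $\Phi$.
\end{proposition}
\begin{proof}See Appendix \ref{a.dual}.\end{proof}

Using the weights as variables is a known device for Tyler's estimator \citep[see][]{ZCS}. The unknown center contributes the last term of $\Phi$, which is concave in $\log u$ and restricts the possible solutions as follows.

\begin{proposition}\label{p.cap}
Every stable solution satisfies
\begin{equation}\label{e.cap}
c_i\le\frac{1-mw_i}{2},\qquad i=1,\dots,n.
\end{equation}
There is no stable solution if $n-m\le2$ or if $m\le2$.
\end{proposition}
\begin{proof}See Appendix \ref{a.cap}.\end{proof}

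\begin{remark}~
\begin{itemize}
\item For $w_i=1/n$, the bound is $c_i\le(n-m)/2n$.
\item The statement for $m\le2$ is elementary potential theory. With Proposition \ref{p.stable}, it shows that on the line and in the plane $L$ has no local maximum with positive proportions, whatever the number of clusters. This agrees with the need to truncate small scales in low dimension, reported by \citet{RJP}.
\end{itemize}
\end{remark}

\subsection{Probability of Existence}

We now consider a single cluster with $w_i=1/n$. This is the M-step when the labels are known. The observations are compound-Gaussian:
\begin{equation}\label{e.model}
x_i=\mu_0+\sqrt{\tau_i}\,AN_i .
\end{equation}
Here $A$ is invertible, $N_i\sim\mathcal N(0,I_m)$, the $\tau_i$ are copies of a positive variable $\tau$, and all these variables are independent. The law of $\tau$ does not depend on $m$ or $n$. We assume that $\E[1/\tau]<\infty$, and we rescale $A$ so that $a=1/\tau$ has mean one. Let $\Pi_{m,n}$ be the probability that a stable solution exists.

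The dual problem suggests the answer. Normalize $\sum_iu_i=n$, and set $T=(n^{-1}\sum_iy_iy_i^T/u_i)^{-1}$ and $q_i=y_i^TTy_i$. Then $u$ is a critical point of $\Phi$ exactly when
\begin{equation}\label{e.quad}
u_i+\frac{q_i}{u_i}=r,\qquad i=1,\dots,n.
\end{equation}
These equations require $q_i\le r^2/4$ for every $i$, so a single long Gale vector is an obstruction. The squared lengths of the Gale vectors behave like independent copies of
\[
W_r=a\,\chi^2_{r-1},
\]
where the two factors are independent. For $r\ge3$, let $\kappa_r$ be the unique positive number such that
\[
\E\sqrt{(1-W_r/\kappa_r)_+}=1-\frac2r .
\]
The next proposition is the main result of the paper.

\begin{proposition}\label{p.main}
Assume \eqref{e.model} with $\E[1/\tau]=1$. Then $\kappa_r\sim r^2/4$ as $r\to\infty$. For each $\eps\in(0,1)$, as $n\to\infty$ and uniformly in $3\le m\le n-3$,
\begin{equation}\label{e.main}
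\PP\big(W_r\le(1-\eps)\kappa_r\big)^n-o(1)\ \le\ \Pi_{m,n}\ \le\ \PP\big(W_r\le(1+\eps)\kappa_r\big)^n+o(1).
\end{equation}
Moreover, uniformly in $3\le r\le\log^2n$,
\begin{equation}\label{e.exact}
\Pi_{m,n}=\PP(W_r\le\kappa_r)^n+o(1).
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{a.main}.\end{proof}

\begin{remark}~
\begin{itemize}
\item The remaining values of $m<n$ give $\Pi_{m,n}=0$, by Proposition \ref{p.cap}.
\item If $m\ge3$ and $m/n$ stays away from one, then $\Pi_{m,n}\to1$. If $r=o(\sqrt{\log n})$, then $\Pi_{m,n}\to0$. Both statements hold for every law of $\tau$ covered by the proposition.
\item Nothing is assumed about large values of $\tau$. If $\tau$ is bounded away from zero, a surplus $r\ge C\sqrt{\log n}$ suffices, however heavy the tails are. A surplus of larger order is needed only because of observations with very small scales.
\end{itemize}
\end{remark}

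\subsection{A Consequence for the Implementation}

Inequality \eqref{e.cap} provides a safeguard against the singularities that involves no tuning constant. Keep $w_i=1/n$ and let
\[
\mathcal D=\Big\{u\in(0,r/2]^n:\ \sum_iu_i=n\Big\}.
\]

\begin{proposition}\label{p.safe}
For any data in general position with $r\ge2$, the function $\Phi$ attains its minimum on $\mathcal D$. Up to scale, $\mathcal D$ contains every local minimizer of $\Phi$.
\end{proposition}
\begin{proof}See Appendix \ref{a.safe}.\end{proof}

The weighted mean and covariance with the minimizing weights are therefore defined on both sides of the threshold. The constraint is affine invariant and excludes no stable solution.

\section{Results for the Usual Distributions}

\subsection{Gaussian Data}

For Gaussian data, the threshold can be located to within a vanishing fraction of one observation. Put
\[
r^*(n)=\sqrt{8\log n}+\log\log n+2-\log2 .
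\]

\begin{proposition}\label{p.gauss}
For Gaussian data, as $n\to\infty$ and uniformly in $3\le m\le n-3$,
\[
\Pi_{m,n}=\exp\Big\{-n\,\PP\Big(\chi^2_{r-1}>\frac{r^2}4+\frac12\Big)\Big\}+o(1).
\]
For every fixed $\eps>0$, this probability tends to one if $r\ge r^*(n)+\eps$, and to zero if $r\le r^*(n)-\eps$.
\end{proposition}
\begin{proof}See Appendix \ref{a.gauss}.\end{proof}

Since $r^*(n)-r^*(m)\to0$ when $m\le n\le2m$, this gives the formula in the abstract. In a large dimension $m$, the probability is thus close to zero or to one for all sample sizes except at most one.

\subsection{Non-Gaussian Data}

The $t$-distribution with $\nu$ degrees of freedom corresponds to $a=\chi^2_\nu/\nu$. The $K$-distribution with shape $\nu$ corresponds to a Gamma variable $\tau$ of shape $\nu$, for which $\E[1/\tau]$ is finite when $\nu>1$.

\begin{proposition}\label{p.tk}
Let $n\to\infty$ with $3\le m\le n-3$.

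\emph{(i)} For the $t$-distribution with $\nu>0$, set
\[
I(\nu)=\frac{\sqrt{1+\nu}-1}{2}-\frac12\log\frac{\sqrt{1+\nu}+1}{2}.
\]
For every fixed $\eps>0$, we have $\Pi_{m,n}\to1$ if $r\ge(1+\eps)\log n/I(\nu)$, and $\Pi_{m,n}\to0$ if $r\le(1-\eps)\log n/I(\nu)$.

\emph{(ii)} For the $K$-distribution with $\nu>1$, uniformly in $m$,
\[
\Pi_{m,n}=\exp\Big\{-\frac{n}{\Gamma(\nu+1)}\Big(\frac{4(\nu-1)}{r}\Big)^{\nu}\Big\}+o(1).
\]
\end{proposition}
\begin{proof}See Appendix \ref{a.tk}.\end{proof}

For $\nu=3$, for instance, the $t$-distribution asymptotically needs a surplus of about $3.36\log m$. The $K$-distribution reaches probability one half at about $4.97\,m^{1/3}$, and its transition is gradual.

\section{Concluding Remarks}

We have determined how many observations the F-EM M-step needs in order to have a local maximum. For Tyler's estimator with a known center, the answer is $m+1$ under every compound-Gaussian law. Estimating the center by maximum likelihood adds an unbounded surplus, whose size depends on the lower tail of the scales. Below the threshold, with high probability, the likelihood has no local maximum at all, so no choice of initialization or optimizer can find one.

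Several questions remain. Propositions \ref{p.stable}--\ref{p.cap} allow arbitrary membership probabilities, but the probabilistic results concern one cluster with known labels, and they are asymptotic. We have not treated the case $\E[1/\tau]=\infty$, which includes $K$-distributions with $\nu\le1$. Nor have we proved that the stable solution is unique above the threshold, or that the iterations reach it from the usual starting point.

\appendix
\section{Proofs}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Proof of Proposition \ref{p.stable}}\label{a.stable}

(i) Change only $\theta=(\mu_k,\Sigma_k)$ into $\theta'$. By Jensen's inequality, $L$ changes by at least
$-\frac12(\sum_ip_{ik})\,(F(\theta')-F(\theta))$. At a local maximum of $L$, we therefore have $F(\theta')\ge F(\theta)$ for all $\theta'$ near $\theta$.

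(ii) For $\theta=(\mu,\Sigma)$ and $u\in(0,\infty)^n$, let
\[
J(\theta,u)=\log|\Sigma|+\sum_i\big(u_iD_i(\theta)-mw_i\log u_i\big).
\]
Its unique minimizer in $u$ is $u_i(\theta)=mw_i/D_i(\theta)$, and the minimum is $F(\theta)$ plus a constant. Freeze $u=u(\theta)$. The second update in \eqref{e.fp} minimizes $J$ over $\Sigma$ at the current $\mu$, and the first minimizes $J$ over $\mu$ whatever $\Sigma$ is. Hence neither update, nor both together, can increase $F$. If all orbits starting near $\theta$ converge to $\theta$, then $F\ge F(\theta)$ near $\theta$. \qed

\subsection{Proof of Proposition \ref{p.dual}}\label{a.dual}

For fixed $u$, the unique minimizer $\theta(u)$ of $J$ is given by
\[
\mu(u)=\frac{\sum_iu_ix_i}{\sum_iu_i},\qquad\Sigma(u)=\sum_iu_i(x_i-\mu(u))(x_i-\mu(u))^T .
\]
The minimum is $\Psi(u)=m+\log|\Sigma(u)|-m\sum_iw_i\log u_i$. Let $X$ be the matrix with rows $(1,x_i^T)$, as in \citet{KT91}. Its column space is $\mathcal V^\perp$. The Schur complement formula, followed by Jacobi's identity for complementary minors in an orthonormal basis adapted to $\mathcal V^\perp\oplus\mathcal V$, gives
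\[
|\Sigma(u)|\sum_iu_i=|X^T\diag(u)X|=C\,|Y^T\diag(u)^{-1}Y|\prod_iu_i ,
\]
where $C>0$ does not depend on $u$. Thus $\Psi-\Phi$ is constant.

Let $\theta$ be a stable solution and $u=u(\theta)$. Equations \eqref{e.fp} say that $\theta=\theta(u)$. If $u'$ is near $u$, then $\theta(u')$ is near $\theta$, so
\[
\Psi(u')=J(\theta(u'),u')\ge\min_{u''}J(\theta(u'),u'')\ge\min_{u''}J(\theta,u'')=\Psi(u).
\]
Conversely, let $u$ be a local minimizer of $\Psi$ and $\theta=\theta(u)$. Then $0=\partial\Psi/\partial u_i=D_i(\theta)-mw_i/u_i$. Hence $D_i(\theta)>0$ and $u=u(\theta)$, and the same inequalities apply with the two variables exchanged. \qed

\subsection{Proof of Proposition \ref{p.cap}}\label{a.cap}

Let $G=G(u)$ be the orthogonal projector onto $\diag(u)^{-1/2}\mathcal V$. Put $g_i=G_{ii}$ and $c_i=u_i/\sum_lu_l$, which agrees with \eqref{e.fp} when $u=u(\theta)$. Let $\partial_i$ denote differentiation with respect to $\log u_i$. Then
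\begin{equation}\label{e.der}
\partial_i\Phi=1-mw_i-g_i-c_i,\qquad
\partial_i\partial_j\Phi=(g_i-c_i)\mathbf 1_{\{i=j\}}-G_{ij}^2+c_ic_j .
\end{equation}
At a local minimizer, $g_i+c_i=1-mw_i$ and
\[
0\le\partial_i^2\Phi=(g_i-c_i)(1-g_i-c_i)=(g_i-c_i)\,mw_i .
\]
So $c_i\le g_i$, which is \eqref{e.cap}.

Summing \eqref{e.cap} gives $r\ge2$. If $r=2$, equality holds for every $i$, so $g_i=c_i<1/2$. Multiplying $u_1$ by $e^t$ then changes $\Phi$ by
\[
\log(1-c_1+c_1e^{-t})-\log(1-c_1+c_1e^{t})+2c_1t .
\]
This function is odd and analytic, and it tends to $-\infty$ as $t\to\infty$. It therefore takes negative values arbitrarily close to $t=0$, a contradiction.

Finally, fix $\Sigma$. The Laplacian of $F$ in the variable $\Sigma^{-1/2}\mu$ is $2m(m-2)\sum_iw_i/D_i$. For $m=1$ it is negative. For $m=2$, the function is harmonic and non-constant on the punctured plane, which is connected. In neither case is there a local minimum. \qed

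\subsection{Proof of Proposition \ref{p.main}}\label{a.main}

We use three results from the literature.
\begin{itemize}
\item[(F1)] Let $Q$ be a probability measure on $\R^d\setminus\{0\}$ that gives mass less than $j/d$ to every subspace of dimension $j$, for $0<j<d$. Then Tyler's equation $S=d\int yy^T/(y^TS^{-1}y)\,dQ(y)$ has a unique positive definite solution of determinant one, and this solution depends continuously on $Q$ \citep[Sections 4.2 and 6.1]{DPS}.
\item[(F2)] For $n$ i.i.d.\ points and a class of sets of VC dimension $v$, the expected supremum over the class of the absolute difference between empirical and true probabilities is $O(\sqrt{v/n})$ \citep[Section 8.3]{Ver}.
\item[(F3)] For $n$ i.i.d.\ spherical vectors in $\R^m$, let $S$ be Tyler's estimator about the origin, with trace $m$. If $\eps$ is below an absolute constant and $n\ge Cm/\eps^2$, then $\|S^{-1}-I\|\le\eps$ with probability at least $1-e^{-\eps^2n/C}$, where $C$ is absolute \citep[Theorem 1.1]{LR}.
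\end{itemize}
Write $a_i=1/\tau_i$. Since $\E a=1$, the following hold w.h.p.:
\begin{equation}\label{e.a}
\frac1n\sum_ia_i=1+o(1),\qquad \sum_{i\in H}a_i=o(n)\ \text{ whenever }|H|=o(n).
\end{equation}
In particular, $\max_ia_i=o(n)$.

\paragraph{The constant $\kappa_r$.}
Let
\[
U(q)=\frac r2\Big(1-\sqrt{(1-4q/r^2)_+}\Big).
\]
Then $U(q)(r-U(q))=\min(q,r^2/4)$ and $U(q)\le\min(2q/r,r/2)$. The function $U$ is nondecreasing, vanishes at zero and is convex on $[0,r^2/4]$. Put $M(s)=\E U(sW_r)$ and $s_r=r^2/(4\kappa_r)$, so that $M(s_r)=1$.

As $r\to\infty$, we have $W_r/r\to a$ in $L^1$. Uniform integrability then gives $M(s)\to s$ for each $s$. Hence $s_r\to1$, that is, $\kappa_r\sim r^2/4$. Similarly, $\E[U(s_rW_r);\,s_rW_r\le r^2/8]$ tends to one. This expectation is positive for every $r\ge3$, so it is bounded below by some $\eta_0>0$. Convexity and monotonicity of $U$ give
\begin{equation}\label{e.slope}
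|M(\lambda s_r)-1|\ge\eta_0|\lambda-1|,\qquad0<\lambda\le2,\quad r\ge3 .
\end{equation}

\paragraph{The law of the Gale transform.}
Let $h$ be the unit vector with $h_i^2=a_i/\sum_la_l$. Then
\[
\mathcal V_0=\diag(a_i)^{-1/2}\mathcal V=\Big\{\alpha\in h^\perp:\ \sum_i\alpha_iN_i=0\Big\}.
\]
By rotation invariance, given the $a_i$, this is a uniformly distributed $d$-dimensional subspace of $h^\perp$.

\medskip
By passing to subsequences, it suffices to treat the following three regimes.

\subsubsection{Small surplus: $3\le r\le\log^2n$}

We prove \eqref{e.exact}, which implies \eqref{e.main}. By Proposition \ref{p.dual}, the existence of a stable solution depends only on $\mathcal V$. We may therefore take
\[
y_i=\sqrt{a_i}\,(\xi_i-h_i\zeta)=\sqrt{a_i}\,\xi_i-a_ib,\qquad\zeta=\sum_lh_l\xi_l,\qquad b=\zeta\Big/\Big(\sum_la_l\Big)^{1/2},
\]
where the $\xi_i\sim\mathcal N(0,I_d)$ are independent of each other and of the $a_i$. Note that $\|b\|=O_P(\sqrt{d/n})$. Let $Z=\sqrt a\,\xi$ have the law of $\sqrt{a_1}\xi_1$. It is spherical, and $\|Z\|^2$ has the law of $W_r$.

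\paragraph{Step 1: a uniform law of large numbers.}
Call a set quadratic if it has the form $\{p>0\}$ for a polynomial $p$ of degree at most two. Let $\Delta$ be the supremum of $|n^{-1}\#\{i:y_i\in H\}-\PP(Z\in H)|$ over all intersections $H$ of two quadratic sets.

For each value of $b$, the vector $y_i$ is a linear function of the i.i.d.\ pair $(\sqrt{a_i}\xi_i,a_i)\in\R^{d+1}$. Intersections of two quadratic sets in $\R^{d+1}$ have VC dimension $O(d^2)$. For deterministic $b$, the total variation distance between $Z-ab$ and $Z$ is at most $\E\sqrt a\,\|b\|\le\|b\|$. By (F2), $\Delta=O_P(d/\sqrt n)$. We work from now on under the event $\Delta\le n^{-1/3}$.

Suppose that $f_1,f_2$ take values in $[0,1]$ and that all the sets $\{f_j>t\}$ are quadratic. Integrating over the two levels gives
\begin{equation}\label{e.ulln}
\Big|\frac1n\sum_if_1(y_i)f_2(y_i)-\E f_1(Z)f_2(Z)\Big|\le\Delta .
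\end{equation}

\paragraph{Step 2: a truncated system.}
For $T\succ0$, put $q_i=y_i^TTy_i$, $u_i=U(q_i)$ and $v_i=T^{1/2}y_i/\sqrt{q_i}$. Consider the equation
\begin{equation}\label{e.trunc}
\frac1n\sum_i(r-u_i)\,v_iv_i^T=I_d .
\end{equation}
Its trace says that $\sum_iu_i=n$. If all $q_i\le r^2/4$, then $r-u_i=q_i/u_i$, and \eqref{e.trunc} becomes $T^{-1}=n^{-1}\sum_iy_iy_i^T/u_i$. In that case $u$ is a critical point of $\Phi$, by \eqref{e.quad}. Conversely, at a stable solution, Proposition \ref{p.cap} selects the smaller root in \eqref{e.quad}. So every stable solution yields a solution of \eqref{e.trunc} with all $q_i\le r^2/4$.

Equation \eqref{e.trunc} always has a solution. Indeed, take $u\in[0,r/2]^n$ with $\sum_iu_i=n$, and give $y_i$ the mass $(r-u_i)/(nd)$. A subspace of dimension $0<j<d$ contains at most $j$ of the $y_i$, so its mass is at most $jr/(nd)<j/d$. By (F1), equation \eqref{e.trunc} with these $u_i$ frozen determines $T$ up to scale, continuously in $u$. The sum $\sum_iU(y_i^TTy_i)$ increases strictly with the scale until it reaches $nr/2>n$, so exactly one scale makes it equal to $n$. The resulting map $u\mapsto(U(y_i^TTy_i))_i$ is a continuous self-map of a compact convex set. Brouwer's theorem provides a fixed point.

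\paragraph{Step 3: all solutions are close to $s_rI$.}
Let $T$ solve \eqref{e.trunc}, with eigenvalues $t_1\ge\dots\ge t_d$. Work in its eigenbasis, and put $X_j=t_j\xi(j)^2$, where $\xi(j)$ is the $j$th coordinate of $\xi$. Let $S=\sum_jX_j$ and $V=X_1-X_d$. Subtract the last diagonal entry of \eqref{e.trunc} from the first and apply \eqref{e.ulln}. This gives
\[
\Big|\E\Big[(r-U(aS))\frac VS\Big]\Big|\le2r\Delta .
\]
The joint density of $(X_1,X_d)$ is a symmetric function multiplied by $e^{\vartheta V}$, where $\vartheta=(1/t_d-1/t_1)/4$. Exchanging $X_1$ and $X_d$ preserves $S$. The expectation is therefore equal to
\[
\E\Big[(r-U(aS))\frac{V\tanh(\vartheta V)}S\Big],
\]
whose integrand is nonnegative. Consider the event
\[
2\le\xi(1)^2\le3,\qquad\xi(d)^2\le1,\qquad\sum_{1<j<d}\xi(j)^2\le2d .
\]
Its probability is bounded below by a positive absolute constant. On it, $V\ge t_1$ and $S\le4dt_1$, so the integrand is at least $\frac18\tanh((t_1/t_d-1)/4)$. Hence $t_1/t_d=1+O(r\Delta)$.

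Next, $\sum_iU(q_i)=n$ and \eqref{e.ulln} give $M(t_d)\le1+r\Delta$ and $M(t_1)\ge1-r\Delta$. By \eqref{e.slope}, all the eigenvalues equal $s_r(1+O(r\Delta))$. Uniformly over $i$ and over all solutions $T$, we obtain
\begin{equation}\label{e.loc}
\frac{4q_i}{r^2}=\frac{\|y_i\|^2}{\kappa_r}\big(1+O(n^{-1/4})\big),\qquad v_i=\frac{y_i}{\|y_i\|}+O(n^{-1/4}).
\end{equation}
Put $y_{\max}=\max_i\|y_i\|$. By Step 2, there is no stable solution when $y_{\max}^2>(1+2r^{-3})\kappa_r$ and $n$ is large.

\paragraph{Step 4: stability.}
Suppose that $r\to\infty$ and $y_{\max}^2\le(1-2r^{-3})\kappa_r$. Take a solution of \eqref{e.trunc}. By \eqref{e.loc}, $q_i\le(1-r^{-3})r^2/4$ for all $i$. Thus $u$ is a critical point of $\Phi$, and $r-2u_i\ge r^{-1/2}$. We have $g_i=(r-u_i)/n$ and $G_{ij}^2=g_ig_j(v_i^Tv_j)^2$. By \eqref{e.der}, the Hessian form at $z\in\R^n$ is at least
\[
\frac1n\sum_i(r-2u_i)z_i^2-\Big\|\sum_ig_iz_iv_iv_i^T\Big\|_F^2 .
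\]
By scale invariance, it is enough to prove positivity on the hyperplane $\sum_ig_iz_i=0$. There the matrix in the second term has trace zero. By Cauchy--Schwarz, the second term is at most $\Lambda$ times the first, where
\[
\Lambda=\sup_B\frac1n\sum_i\frac{(r-u_i)^2}{r-2u_i}(v_i^TBv_i)^2
\]
and $B$ ranges over symmetric matrices with $\tr B=0$ and $\|B\|_F=1$.

The fraction is at most $2r+r^{5/2}\mathbf 1_{\{u_i>r/4\}}$. By \eqref{e.loc}, $u_i>r/4$ implies $U(s_r\|y_i\|^2)>r/5$. By Markov's inequality, $\PP(U(s_r\|Z\|^2)>r/5)\le5/r$. The direction $v$ of $Z$ is independent of its norm, and $\E(v^TBv)^2=2/(d(d+2))$. Applying \eqref{e.ulln} to the squared positive and negative parts of $y^TBy/\|y\|^2$, we find
\[
\Lambda\le\frac{2\,(2r+5r^{3/2})}{r^2-1}+O(r^{5/2}n^{-1/4})\longrightarrow0 .
\]
So $u$ is a local minimizer of $\Phi$, and a stable solution exists.

\paragraph{Step 5: the longest Gale vector.}
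Let $\widehat W=\max_ia_i\|\xi_i\|^2$, the maximum of $n$ independent copies of $W_r$. Up to an event of vanishing probability, one of the following holds.
\begin{itemize}
\item We have $\max_ia_i\le n^{1/4}$. Then $|y_{\max}-\widehat W^{1/2}|\le n^{1/4}\|b\|\le n^{-1/5}$.
\item The largest $a_j$ exceeds $n^{1/4}$. Its index is independent of the $\xi_i$, and $h_j\|\zeta\|=o_P(\|\xi_j\|)$ by \eqref{e.a}. Then $y_{\max}^2$ and $\widehat W$ both exceed $n^{1/5}$.
\end{itemize}
Recall that $\kappa_r\asymp r^2\le\log^4n$. By Steps 3 and 4, the following two implications hold w.h.p. If $\widehat W>(1+3r^{-3})\kappa_r$, there is no stable solution. If $\widehat W\le(1-3r^{-3})\kappa_r$, there is one, provided that $r\to\infty$.

Since $\PP(a\ge1)>0$, we have $\widehat W\ge\log n$ w.h.p. When $2\kappa_r<\log n$, both sides of \eqref{e.exact} therefore tend to zero.

In the remaining case, $\log n=O(r^2)$, and in particular $r\to\infty$. Put
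\[
p_\pm=\PP\big(W_r>(1\pm3r^{-3})\kappa_r\big),\qquad\lambda=\frac{1+3r^{-3}}{1-3r^{-3}},\qquad\ell=2d+6\log n .
\]
On $[0,\ell]$, the density of $\chi^2_d/\lambda$ is at least $e^{-(\lambda-1)\ell/2}=1-o(1)$ times that of $\chi^2_d$. Also, $\PP(\chi_d^2>\ell)\le2^{d/2}e^{-\ell/4}\le n^{-3/2}$. Hence $p_-\le(1+o(1))p_++n^{-3/2}$, and
\[
(1-p_+)^n-(1-p_-)^n\le n(p_--p_+)(1-p_+)^{n-1}=o(1).
\]
Both sides of \eqref{e.exact} lie between $(1-p_-)^n-o(1)$ and $(1-p_+)^n+o(1)$. This proves \eqref{e.exact}.

\subsubsection{Large surplus and large dimension: $r>\log^2n$ and $m\ge\gamma n$}

Here $\gamma>0$ is fixed. We compare arbitrary weights $u$ with the true inverse scales. Let $G^0$ be the projector onto $\mathcal V_0$, with diagonal entries $g_i^0$. Define a stochastic matrix $R$ by
\[
R_{ii}=0,\qquad R_{ij}=\frac{(G^0_{ij})^2}{g_i^0(1-g_i^0)}\quad(j\ne i).
\]

\paragraph{Step 1: the random projector.}
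We claim that w.h.p., uniformly in $i$ and in $H\subset\{1,\dots,n\}$,
\begin{equation}\label{e.rows}
\frac{g_i^0}{1-g_i^0}=\frac rm(1+o(1)),\qquad\qquad\sum_{j\in H}R_{ij}\to0\iff\frac{|H|}n\to0 .
\end{equation}
The second property plays a role similar to the expansion conditions of \citet{FM} and \citet{LR}.

Condition on $a_i$ satisfying \eqref{e.a}, so that $\max_ih_i\to0$. Let $f_i$ be the normalized projection on $h^\perp$ of the $i$th basis vector. The $i$th column of $G^0$ is $(1-h_i^2)^{1/2}G^0f_i$, and
\[
G^0f_i=\beta_if_i+\sqrt{\beta_i(1-\beta_i)}\;\sigma_i .
\]
Here $\beta_i$ has law $\mathrm{Beta}(d/2,m/2)$, and $\sigma_i$ is uniform on the unit sphere of $\{h,f_i\}^\perp$. Since $d,m\gg\log n$, concentration of chi-squared variables gives $\beta_i\sim r/n$ and $1-\beta_i\sim m/n$, uniformly in $i$. The first claim follows from $g_i^0=(1-h_i^2)\beta_i$ and $m\ge\gamma n$.

The $i$th coordinate of $\sigma_i$ is zero, and the other coordinates of $f_i$ have total norm $h_i$. Hence $\sum_j|R_{ij}-\sigma_i(j)^2|=o(1)$. Write $\sigma_i$ as the normalized projection of a vector $\xi\sim\mathcal N(0,I_n)$ on a subspace of codimension two. With probability $1-o(1/n)$, we then have $\sum_j|R_{ij}-\xi(j)^2/n|=o(1)$.

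For each fixed $t$, the averages of $\mathbf 1_{\{|\xi(j)|\le t\}}$ and of $\xi(j)^2\mathbf 1_{\{|\xi(j)|>t\}}$ concentrate exponentially around their means. Taking $t$ small shows that a set of positive density has mass bounded below. Taking $t$ large shows that a set of small density has small mass. A union bound over $i$ completes the proof of \eqref{e.rows}. The next two steps use only \eqref{e.a} and \eqref{e.rows}.

\paragraph{Step 2: a comparison inequality.}
Write $u_i=a_i\omega_i$ and $g_i=G(u)_{ii}$. For every positive $\omega$,
\begin{equation}\label{e.comp}
\frac{1}{\omega_i\sum_jR_{ij}/\omega_j}\ \le\ \frac{g_i/(1-g_i)}{g_i^0/(1-g_i^0)}\ \le\ \frac{\sum_jR_{ij}\omega_j}{\omega_i}.
\end{equation}
Indeed, $G(u)$ projects onto $\diag(\omega)^{-1/2}\mathcal V_0$, so
\[
\frac{g_i}{1-g_i}=\max_{\alpha\in\mathcal V_0\setminus\{0\}}\frac{\alpha_i^2/\omega_i}{\sum_{j\ne i}\alpha_j^2/\omega_j}.
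\]
Choosing for $\alpha$ the $i$th column of $G^0$ gives the lower bound. The upper bound is obtained in the same way from the complementary space $\diag(\omega)^{1/2}\mathcal V_0^\perp$ and the $i$th column of $I-G^0$.

Now normalize $\min_l\omega_l=1$, and suppose that $g_j\le r/n$ at some index $j$ with $\omega_j=1$. The lower bound in \eqref{e.comp} gives $\sum_lR_{jl}(1-1/\omega_l)=o(1)$. By \eqref{e.rows},
\begin{equation}\label{e.bulk}
\omega_l=1+o(1)\quad\text{for all but $o(n)$ indices $l$}.
\end{equation}
Suppose in addition that $\max_l\omega_l\le3$. Then $\sum_lR_{il}\omega_l^{\pm1}=1+o(1)$ for every $i$, and $\sum_lu_l\sim n$ by \eqref{e.a}. Thus \eqref{e.comp} gives, uniformly in $i$,
\begin{equation}\label{e.gc}
g_i\sim\frac{r}{r+m\omega_i},\qquad c_i\sim\frac{a_i\omega_i}n .
\end{equation}

\paragraph{Step 3: the threshold is $\max_ia_i\sim r/4$.}
Suppose first that there is no stable solution. Minimize $\Phi$ over $\omega\in[1,2]^n$, and rescale the minimizer so that $\min_l\omega_l=1$. Some $\omega_i$ must equal $2$, since otherwise scale invariance would make this point an unconstrained local minimizer. At an index with $\omega_j=1$ we have $\partial_j\Phi\ge0$, so $g_j\le r/n$, and \eqref{e.gc} applies. At the index $i$ we have $\partial_i\Phi\le0$, that is, $c_i\ge r/n-g_i$. Therefore
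\[
a_i\ge(1-o(1))\frac{rm}{2(n+m)} .
\]
Since $a_i=o(n)$, this forces $r=o(n)$, and then $a_i\ge(1-o(1))\,r/4$.

Suppose next that there is a stable solution and that $\max_ia_i\ge r/4$. Then $r=o(n)$. By the proof of Proposition \ref{p.cap}, $r/2n\le g_l\le r/n$ for every $l$, so \eqref{e.bulk} holds. At an index $i$ where $\omega$ is largest, the upper bound in \eqref{e.comp}, with \eqref{e.rows} and \eqref{e.bulk}, gives
\[
\frac12-o(1)\le\frac{1+o(1)}{\omega_i}+o(1).
\]
So $\max_l\omega_l\le2+o(1)$, and \eqref{e.gc} applies again. For every $i$,
\[
r=n(g_i+c_i)\sim\frac r{\omega_i}+a_i\omega_i\ge2\sqrt{ra_i}.
\]
Hence $\max_ia_i\le(1+o(1))\,r/4$.

We have shown that
\[
\PP\Big(\max_ia_i\le\Big(1-\frac\eps2\Big)\frac r4\Big)-o(1)\le\Pi_{m,n}\le\PP\Big(\max_ia_i\le\Big(1+\frac\eps2\Big)\frac r4\Big)+o(1).
\]
Since $r\gg\log n$, any $n$ variables with law $\chi^2_d$ all equal $r(1+o(1))$ w.h.p. The maximum of $n$ independent copies of $W_r$ can thus be written $(1+o_P(1))\,r\max_ia_i$. Together with $\kappa_r\sim r^2/4$, this proves \eqref{e.main}.

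\subsubsection{Small dimension: $m\ge3$ and $m/n\to0$}

Here $r\sim n$ and $\max_ia_i=o_P(n)$. By the last paragraph, both bounds in \eqref{e.main} tend to one. We must show that $\Pi_{m,n}\to1$. By affine equivariance, take $\mu_0=0$ and $A=I$.

\paragraph{Step 1: properties of the sample.}
Put $v_i=x_i/\|x_i\|$, $b_i=m/\|x_i\|^2$ and $\bar b=n^{-1}\sum_ib_i$. The variable $b_i$ has the law of $am/\chi^2_m$, with mean $m/(m-2)\in(1,3]$. These laws are uniformly integrable, because $\E(m/\chi_m^2)^{5/4}$ is bounded for $m\ge3$. So w.h.p.
\begin{equation}\label{e.b}
\frac12\le\bar b\le4,\qquad\max_ib_i=o(n),\qquad\frac1n\sum_ib_iv_iv_i^T\preceq\Big(\frac{\bar b}3+o(1)\Big)I .
\end{equation}
For the last property, recall that the directions are independent of the norms. The conditional second moment of $\|n^{-1}\sum_ib_i(v_iv_i^T-I/m)\|_F$ is thus at most $n^{-2}\sum_ib_i^2=o_P(1)$.

Next, apply (F2) to unions of two half-spaces, which have VC dimension $O(m)$. For an absolute constant $\eta>0$, w.h.p.,
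\begin{equation}\label{e.ball}
\#\{j:\ (v^Tv_j)^2\ge2\eta/m\}\ge3n/4\quad\text{for every unit vector }v .
\end{equation}

Let $S$ be Tyler's estimator about the origin. By (F3), $\|S-I\|=o_P(1)$. Replace each $x_i$ by $S^{-1/2}x_i$, and redefine $v_i$ and $b_i$ accordingly. Each $b_i$ is multiplied by $1+o(1)$, and each $v_i$ becomes $S^{-1/2}v_i$ times a scalar $1+o(1)$. Properties \eqref{e.b} and \eqref{e.ball} therefore still hold w.h.p., after decreasing $\eta$. We now also have $(m/n)\sum_iv_iv_i^T=I$.

The matrix $P_{ij}=(m/n)(v_i^Tv_j)^2$ is thus symmetric and stochastic. By \eqref{e.ball}, any two rows satisfy $\sum_l\min(P_{il},P_{jl})\ge\eta$. Hence $P$ contracts the oscillation of a vector by the factor $1-\eta$, and its eigenvalues on vectors of sum zero are at most $1-\eta$.

Let $B$ be symmetric with trace zero, and put $z_i=v_i^TBv_i$. The vector $z$ has sum zero, and
\[
\frac mn\|z\|^2=\tr\Big(B\,\frac mn\sum_iz_iv_iv_i^T\Big)\le\|B\|_F\Big(\frac mn\,z^TPz\Big)^{1/2}.
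\]
It follows that
\begin{equation}\label{e.gap}
\frac mn\sum_iz_i^2\le(1-\eta)\|B\|_F^2 .
\end{equation}

Finally, changing the sign of any observation changes neither $S$ nor the law of the sample. Averaging over the signs shows that
\[
\zeta_1=\frac mn\sum_i\frac{v_i}{\|x_i\|}\qquad\text{and}\qquad\zeta_3=\frac mn\sum_i\frac{v_i\otimes v_i\otimes v_i}{\|x_i\|}
\]
both have conditional mean squared Euclidean norm $\bar b\,m/n$.

\paragraph{Step 2: a local minimum.}
Choose $\rho\to0$ such that $\rho\sqrt{n/m}\to\infty$ sufficiently slowly. By \eqref{e.b}, w.h.p.\ $\rho=o(\min_i\|x_i\|)$, and $\zeta_1,\zeta_3$ have norm $o(\rho)$. Consider parameters $\mu$ and $\Sigma^{-1}=I+B$ with $\tr B=0$ and $\|\mu\|^2+\|B\|_F^2\le\rho^2$. No such $\mu$ is an observation. With $\delta_i=\mu/\|x_i\|$, we have $D_i=\|x_i\|^2(1+t_i)$, where
\[
t_i=z_i-2v_i^T\delta_i+\|\delta_i\|^2-2\delta_i^TBv_i+\delta_i^TB\delta_i .
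\]
Here $\max_i|t_i|=o(1)$, the last three terms are $o(\|\delta_i\|)$, and $(m/n)\sum_i\|\delta_i\|^2=\bar b\|\mu\|^2$. The bound on $\zeta_1$ gives
\[
\frac mn\sum_it_i=\bar b\|\mu\|^2+o(\rho^2).
\]
Using \eqref{e.b}, \eqref{e.gap}, and the bound on $\zeta_3$ for the cross term, we also get
\[
\frac mn\sum_it_i^2\le(1-\eta)\|B\|_F^2+\frac43\,\bar b\|\mu\|^2+o(\rho^2).
\]
Since $-\log|I+B|=\frac12\|B\|_F^2+o(\rho^2)$, expanding $\log(1+t_i)$ yields
\[
F(\mu,\Sigma)-F(0,I)\ge\frac\eta2\|B\|_F^2+\frac{\bar b}3\|\mu\|^2-o(\rho^2).
\]
The right-hand side is positive on the boundary of the ball, so $F$ attains its minimum over the ball in the interior. By scale invariance, this point is a stable solution. This completes the proof of Proposition \ref{p.main}. \qed

\subsection{Proof of Proposition \ref{p.safe}}\label{a.safe}

The second statement follows from \eqref{e.cap}. For the first, let $u\in\mathcal D$, and put $t_i=\log(r/2u_i)\ge0$ and $j(s)=\#\{i:t_i>s\}$. Expand the determinant in $\Phi$ by the Cauchy--Binet formula, and keep the term of the $d$ smallest weights. All $d\times d$ minors of $Y$ are nonzero, so for a constant $C$ depending only on the data,
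\[
\Phi(u)\ge\int_0^\infty\Big[\min(j(s),d)-\frac rn\,j(s)\Big]ds-C .
\]
For $s\ge\log(2r)$ we have $n=\sum_iu_i\le(n-j(s))\,r/2+n/4$, so $rj(s)/n\le d-1/2$. The integrand is then at least $\min(m/n,1/2)$ whenever $j(s)\ge1$. It is always at least $-r$, and it vanishes when $j(s)=0$. Hence $\Phi(u)\to\infty$ as $\min_iu_i\to0$ in $\mathcal D$, and the minimum is attained. \qed

\subsection{Proof of Proposition \ref{p.gauss}}\label{a.gauss}

We first expand $\kappa_r$ as $r\to\infty$. Let $u=U(s_r\chi^2_d)$ and $Q=\min(s_r\chi_d^2,r^2/4)$. Then
\[
\E u=1,\qquad(u-1)(d-u)=Q-d,\qquad d-u\ge(d-1)/2 .
\]
The truncation changes the mean of $Q$ by an exponentially small amount. Taking expectations gives
\[
d(1-s_r)=\E(u-1)^2+o(1/d),\qquad\E(u-1)^2=O\big(1/d+(1-s_r)^2\big).
\]
As $s_r\to1$, it follows that $1-s_r=O(d^{-2})$. Therefore $\sqrt d\,(u-1)=\sqrt d\,(Q-d)/(d-u)$ converges in law to $\mathcal N(0,2)$ and has a bounded fourth moment. Hence $1-s_r\sim2/d^2$, and
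\[
\kappa_r=\frac{r^2}4+\frac12+o(1).
\]

Put $p_r=\PP(\chi^2_d>r^2/4+1/2)$. For $d\ge2$, the hazard rate of $\chi^2_d$ is at most $1/2$, and it is at least $1/4$ beyond $2d$. The first bound gives $\PP(\chi_d^2>\kappa_r)\sim p_r$. The two bounds and Stirling's formula give
\begin{equation}\label{e.tail}
\log p_r=-\frac{r^2}8+\frac r2\log\frac{er}4+O(\log r)=-\frac{\varphi(r)^2}8+O(\log^2r),
\end{equation}
where $\varphi(r)=r-2\log(er/4)$.

If $r\to\infty$ with $r\le\log^2n$, the formula $\Pi_{m,n}=e^{-np_r}+o(1)$ now follows from \eqref{e.exact}. If $r$ is bounded, both sides tend to zero. If $r>\log^2n$, both tend to one, by \eqref{e.main} with $\eps=1/2$ and the chi-squared tail bound.

The function $\varphi$ is positive and increasing on $[3,\infty)$, its derivative tends to one, and $\varphi(r^*(n))=\sqrt{8\log n}+o(1)$. Suppose that $|r-r^*(n)|\ge\eps$. For large $n$, the difference $\varphi(r)^2-8\log n$ then has the sign of $r-r^*(n)$, and its absolute value is at least a positive constant times $r+\sqrt{\log n}$. This dominates the error in \eqref{e.tail}. So $np_r\to0$ above the threshold and $np_r\to\infty$ below it. \qed

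\subsection{Proof of Proposition \ref{p.tk}}\label{a.tk}

If $r$ is bounded, then $\Pi_{m,n}\to0$ by \eqref{e.exact}, in agreement with both statements. Assume that $r\to\infty$, and fix $t>0$.

(i) The pair of independent variables $(\chi^2_\nu/r,\chi^2_d/r)$ satisfies a large deviation principle with speed $r$ and rate function $\frac12(\alpha+\beta-1-\log\beta)$, for $\alpha\ge0$ and $\beta>0$. On $\{\alpha\beta\ge\nu/4\}$, this function is smallest at $\beta=(1+\sqrt{1+\nu})/2$ and $\alpha=\beta-1$, where it equals $I(\nu)>0$. Since $\kappa_r\sim r^2/4$ and $I$ is continuous,
\[
\PP(W_r>t\kappa_r)=\exp\{-r\,(I(t\nu)+o(1))\}.
\]
Both limits follow from \eqref{e.main} by taking $t$ close enough to one.

(ii) Here $a=(\nu-1)/\Gamma_\nu$, where $\Gamma_\nu$ is a Gamma variable with shape $\nu$ and unit scale. We have $\PP(\Gamma_\nu<x)\le x^\nu/\Gamma(\nu+1)$, with asymptotic equality as $x\to0$. Moreover, $\chi^2_d/r\to1$ in $L^\nu$. Therefore
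\[
\PP(W_r>t\kappa_r)=\PP\Big(\Gamma_\nu<\frac{(\nu-1)\chi_d^2}{t\kappa_r}\Big)\sim\frac{1}{\Gamma(\nu+1)}\Big(\frac{4(\nu-1)}{tr}\Big)^\nu .
\]
Insert this in \eqref{e.main} and let $t\to1$. The result follows because $\exp(-t^{-\nu}x)\to\exp(-x)$ uniformly in $x\ge0$. \qed

\end{document}
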